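# Sharp Rademacher Bounds for One Class Classification using Contradictions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the Empirical Rademacher Complexity (ERC) of one class learning with $m$ contradictions (universum samples) to any prescribed relative accuracy. Dhar and Gonzalez Torres (2021) gave an upper bound, which can exceed the ERC by an arbitrarily large factor. We extend their Lagrangian argument to a decreasing sequence of semidefinite bounds $B_1\ge B_2\ge\cdots$, the first of which is already at most theirs. We prove that $B_k$ is within a factor $1+\varepsilon$ of the ERC at a level $k=O_\varepsilon(\log 2m)$. This level does not depend on the training size, the feature dimension, the norm bound or the slab width. The same accuracy results from averaging over any $2k$-wise independent signs. The order $\log m$ is necessary, and for fixed $k$ the worst-case loss is $m^{1/(2k)}$, up to a factor $O_k(\sqrt{\log m})$.

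## 1. Introduction

A one class classifier learns to detect anomalies from normal samples alone. Universum learning (Vapnik, 2006; Weston et al., 2006) supplies further samples that belong to neither class, and asks the decision boundary to pass near them. Dhar and Gonzalez Torres (2021) built their DOC³ algorithm on this idea. Their main theorem bounds the ERC of the resulting hypothesis class through a correlation between training and universum features.

That bound is one-sided, so it cannot say how much capacity the contradictions actually remove. The class is a ball cut by $m$ off-centre slabs, and the set of active slabs changes with the Rademacher signs. A single multiplier cannot follow these changes. We show that multipliers which are polynomials of degree $O(\log m)$ in the signs can. Our contributions are the following.

1. **Formulation.** We define bounds $B_k$ that depend on the data only through its Gram matrix and never exceed the earlier bound (Proposition 3.2).
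2. **Sharp complexity bound.** We prove that $B_k$ matches the ERC within $1+\varepsilon$ at a level logarithmic in $m$, and we bound the loss at every lower level (Theorem 3.3).
3. **Optimality.** No argument based on low-order moments of the signs can improve the order $\log m$ or the exponent $1/(2k)$ (Theorem 3.4).

## 2. One class learning under Universum settings

Fix a feature map $\phi$. Let $z_i=\phi(x_i)$, $i\le n$, be the training features and $u_j=\phi(x_j^*)$, $j\le m$, the universum features, with $m\ge1$. They form the rows of the matrices $Z\ne0$ and $U$. Projecting a weight vector onto their span $\mathcal G$ preserves its predictions on these samples and does not increase its norm. We therefore work in $\mathcal G$, and write $|\cdot|$ for Euclidean norms.

For $\Lambda>0$ and $\Delta\ge0$ put
$$g_0(w)=\Lambda^2-|w|^2,\qquad g_j(w)=\Delta^2-(u_j^\top w-1)^2\quad(1\le j\le m).$$
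The class $\mathcal F_{\rm univ}$ consists of the functions $x\mapsto w^\top\phi(x)$ with $w$ in
$$\mathcal W=\{w: g_0(w),\dots,g_m(w)\ge0\},$$
which we assume is nonempty. With $\sigma$ uniform on $\{\pm1\}^n$, its ERC is
$$\hat{\mathcal R}=\frac2n\,\mathbb E H(\sigma),\qquad H(\sigma)=\max_{w\in\mathcal W}|\sigma^\top Zw|.\tag{1}$$

Theorem 3.4(b)(ii) of Dhar and Gonzalez Torres (2021), written in terms of $U$, states that
$$\hat{\mathcal R}\le B_{\rm DG}:=\frac{2\Lambda\|Z\|_F}{n}\,\inf_{\gamma\ge0}K(\gamma)\,[1-\Sigma(\gamma)]^{1/2},\tag{2}$$
where
$$K(\gamma)^2=1+\frac{2\gamma m(\Delta^2+1)}{\Lambda^2},\qquad \Sigma(\gamma)=\frac{\gamma\|ZU^\top\|_F^2}{\|Z\|_F^2\,(m+\gamma\|U\|_F^2)}.$$

The ratio $B_{\rm DG}/\hat{\mathcal R}$ is unbounded even for $n=m=1$. If $z_1,u_1$ are orthonormal, $\Delta=0$ and $\Lambda>1$, then $B_{\rm DG}=2\Lambda$, while $\hat{\mathcal R}=2\sqrt{\Lambda^2-1}$.

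## 3. Sharp complexity bounds using polynomial multipliers

### 3.1 Problem Formulation

The degree of a function on $\{\pm1\}^n$ is that of its multilinear expansion. Let $\mathcal S_k$ be the cone of sums of squares of functions of degree at most $k$.

**Definition 3.1 (Level-$k$ bound).** Let $\mathcal M_k$ be the cone of functions
$$\sum_{j=0}^m\gamma_j(\sigma)g_j(w)+\sum_l\big(q_l(\sigma)+r_l(\sigma)^\top w\big)^2,$$
where $\gamma_j\in\mathcal S_k$ and the $q_l,r_l$ have degree at most $k$. For $k\ge1$ define
$$B_k=\frac2n\inf\big\{\mathbb E\,p(\sigma):\ p(\sigma)\pm\sigma^\top Zw\in\mathcal M_k\ \text{ for both signs}\big\}.\tag{3}$$

A distribution $\mu$ on $\{\pm1\}^n$ is *$2k$-wise independent* if every set of at most $2k$ coordinates is uniformly distributed. Write $\hat{\mathcal R}^\mu=\frac2n\mathbb E_\mu H$. The uniform distribution gives $\hat{\mathcal R}$ itself.

**Proposition 3.2.** *For every $k\ge1$ and every $2k$-wise independent $\mu$,*
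$$\hat{\mathcal R}^\mu\le B_k\le B_1\le B_{\rm DG}.$$

Appendix A contains the proofs of all results. Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

### 3.2 Analysis of the complexity bound

Our main result is a converse to Proposition 3.2.

**Theorem 3.3 (Sharp Empirical Rademacher Complexity).** *The following hold for all $Z,U,\Lambda,\Delta$ as in Section 2.*

*(a) Let $0<\varepsilon\le\frac12$ and*
$$k\ge C\varepsilon^{-3/2}\big(\ln m+\ln^{5/2}(1/\varepsilon)\big).\tag{4}$$
*Then*

- *(i) $\hat{\mathcal R}\le B_k\le(1+\varepsilon)\hat{\mathcal R}$;*
- *(ii) $|\hat{\mathcal R}^\mu-\hat{\mathcal R}|\le\varepsilon\hat{\mathcal R}$ for every $2k$-wise independent $\mu$.*

*(b) For every $k\ge1$,*
$$\hat{\mathcal R}\le B_k\le C\min\big\{k\,m^{1/(2k)},\ m^{3/k}\big\}\,\hat{\mathcal R}.$$

Theorem 3.3 of Dhar and Gonzalez Torres (2021) converts any ERC bound into a generalization bound. Fix $\phi,U,\Lambda,\Delta$ and $\kappa>0$ before drawing the i.i.d. normal samples. With probability at least $1-\eta$, every $f\in\mathcal F_{\rm univ}$ then satisfies
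$$\mathbb P\big(f(x)<1-\kappa\big)\le\frac1{\kappa n}\sum_{i=1}^n[1-f(x_i)]_++\frac2\kappa B_k+3\sqrt{\frac{\ln(2/\eta)}{2n}}.$$
Under (4), no valid bound on the ERC can reduce the middle term by more than a factor $1+\varepsilon$.

The next result shows that the dependence on $m$ is unavoidable.

**Theorem 3.4 (Optimality).** *For all $k,m\ge1$ and $0<\Delta<1$ there are an instance with $m$ universum samples and $\hat{\mathcal R}>0$, and a $2k$-wise independent $\mu$, such that*
$$B_k\ge\hat{\mathcal R}^\mu\ge c\,\max\Big\{\frac{m^{1/(2k)}}{\sqrt{\ln 2m}},\ m^{1/(5k)}\Big\}\,\hat{\mathcal R}.$$

A bound derived only from the moments of $\sigma$ of order at most $2k$ also bounds $\hat{\mathcal R}^\mu$, so it suffers this loss. In particular, enclosing $\mathcal W$ in an ellipsoid and applying Jensen's inequality, as is done for (2), can lose a factor of order $\sqrt{m/\ln m}$, however the ellipsoid is chosen. Together, the two theorems show that moments of order $\Theta(\log m)$ are necessary and sufficient for a constant factor.

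The main tool for Theorem 3.3 is an approximation result. Let $T_\rho$ be the noise operator, which multiplies the degree-$i$ part of a function by $\rho^i$. The norms $\|\cdot\|_p$ refer to the uniform distribution.

**Theorem 3.5 (Approximation by squares).** *Let $0<\varepsilon,\eta\le\frac12$ and $d\ge C\varepsilon^{-3/2}\ln(1/\eta)$. For every $f:\{\pm1\}^n\to[0,\infty)$ there is $s\in\mathcal S_d$ with*
$$\|T_{1-\varepsilon}f-s\|_2\le\eta\|f\|_4.$$

We apply this to the exact Lagrange multipliers of (1), viewed as functions of $\sigma$. Noise only rescales the objective $\sigma^\top Zw$ by $1-\varepsilon$. There are $O(m)$ multipliers, so accuracy $\eta=\varepsilon/m$ suffices. The logarithmic dependence on $1/\eta$ then gives the optimal order in $m$.

### 3.3 Implementation

Representing sums of squares by Gram matrices turns (3) into a semidefinite program. With $N_k=\sum_{i\le k}\binom ni$, it has $O(m)$ blocks of order $N_k$ and two blocks of order at most $(n+m+1)N_k$.

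Theorem 3.3(a)(ii) gives a second method. Dual BCH codes provide an explicit $2k$-wise independent distribution on at most $(2n)^k$ points (Alon et al., 1986), and each value of $H$ requires two convex programs. For fixed $\varepsilon$, the ERC is therefore determined within $1\pm\varepsilon$ by $(2n)^{O(\log 2m)}$ convex programs. The sign vectors are deterministic, and the same ones serve for all data sets and feature maps. Random sampling remains cheaper when a probabilistic estimate for a single instance is enough.

## 4. Existing Approaches and Related Works

**Constrained hypothesis classes.** A single class Universum SVM appears in Dhar and Cherkassky (2019). The closest result to ours is (2). Its ellipsoid argument goes back to Rosenberg and Bartlett (2007), who obtained two-sided bounds for a class defined by one centred ellipsoid. Tulabandhula and Rudin (2015) treat linear, polygonal, quadratic and conic constraints, and use duality separately for each sign vector. Their lower bound concerns a ball intersected with one ellipsoid. Theorem 3.3 covers arbitrarily many off-centre slabs, with a ratio tending to one.

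**Polynomial decision rules.** The form of (3) follows the joint+marginal relaxations of Lasserre (2010) and the polynomial decision rules of Bertsimas et al. (2011) and Bampou and Kuhn (2011). Our contribution is the dimension-free convergence rate for this problem and its optimality in $m$.

**Low-degree squares and bounded independence.** Replacing an arbitrary certificate by low-degree squares is the strategy of Lee et al. (2015). Recent preprints prove exponential lower bounds on the size of convex formulations (OpenAI, 2026; Kothari and Lin, 2026; arXiv:2612.35578). The last of these works through bounded independence and is the closest to our method. Upper estimates on $\hat{\mathcal R}^\mu$ imply size lower bounds of that kind, and we claim no such consequence as new. We have not compared Theorem 3.5 with the intermediate lemmas of these preprints, so it may overlap with them. None of their results is used here.

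Our proof uses a heat smoothing inequality of Eskenazis and Ivanisvili (2020). The operators $A_S^a$ below are biased Fourier coefficients, also known as the Kraus operators of amplitude damping. The quadratically convergent iteration follows the pattern of Nash–Moser schemes.

## 5. Conclusions

For a fixed feature map, the ERC of one class learning with $m$ contradictions is determined to any fixed relative accuracy by the moments of the signs of order $O(\log m)$, and this order cannot be reduced. The bounds $B_k$ improve on (2) and attain that accuracy. Appendix B lists the remaining questions.

## Appendix A. Proofs

We use three classical inequalities (Ledoux and Talagrand, 1991; O'Donnell, 2014).

- **Khintchine:** $\|\ell\|_p\le\sqrt p\,\|\ell\|_2$ for linear $\ell$ and $p\ge2$.
- **Kahane:** $\|H\|_4\le C\,\mathbb EH$ for every seminorm $H$ on $\mathbb R^n$.
- **Hypercontractivity:** $\|P\|_4\le3^{i/2}\|P\|_2$ for Euclidean-valued $P$ of degree $i$.

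For $0\le\rho\le1$, the operator $T_\rho$ is an average of coordinate sign changes. It therefore contracts every $L_p$ norm and preserves $\mathcal S_d$. Also $T_\rho T_{\rho'}=T_{\rho\rho'}$.

### A.1 Proof of Proposition 3.2

Elements of $\mathcal M_k$ are nonnegative for $w\in\mathcal W$, so a feasible $p$ satisfies $p\ge H$. Setting $w=0$ shows that $\deg p\le2k$. Hence $\mathbb E_\mu H\le\mathbb E_\mu p=\mathbb Ep$. Since $\mathcal M_1\subseteq\mathcal M_k$, we also have $B_k\le B_1$.

Fix $\gamma\ge0$, and put $A=I+\gamma U^\top U$ and $\Gamma=\Lambda^2K(\gamma)^2$. The identity
$$2(1+\Delta^2)-(u_j^\top w)^2=2g_j(w)+(u_j^\top w-2)^2$$
gives $\Gamma-w^\top Aw\in\mathcal M_0$. For $t>0$ let $p=\frac12\big(t\Gamma+t^{-1}\sigma^\top ZA^{-1}Z^\top\sigma\big)$. Then
$$p\pm\sigma^\top Zw=\tfrac t2(\Gamma-w^\top Aw)+\tfrac1{2t}\big|A^{-1/2}Z^\top\sigma\pm tA^{1/2}w\big|^2\in\mathcal M_1.$$
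Optimizing over $t$ gives $B_1\le\frac2n\big(\Gamma\operatorname{tr}ZA^{-1}Z^\top\big)^{1/2}$. Finally,
$$A^{-1}\preceq I-\frac{\gamma U^\top U}{m+\gamma\|U\|_F^2},$$
so the trace is at most $\|Z\|_F^2(1-\Sigma(\gamma))$. ∎

### A.2 Proof of Theorem 3.5

Functions in this section may take values in any finite-dimensional Euclidean space.

**Lemma A.1.** *Let $0<\rho\le1-\delta$ with $\delta>0$. For every $G$ and $d$ there is $G'$ of degree at most $d$ with*
$$\|T_\rho G-G'\|_4\le e^{-\delta^{3/2}d/2}\|G\|_4.$$

*Proof.* We may assume $d<n$. Theorem 11 of Eskenazis and Ivanisvili (2020), at $p=4/3$, states that a scalar function $\varphi$ with no terms of degree below $d$ satisfies
$$\|T_\rho\varphi\|_{4/3}\le\Big(\frac{1-x^{3/2}}{1+x^{3/2}}\Big)^d\|\varphi\|_{4/3},\qquad x=\frac{1-\rho}{1+\rho}.$$
Since $x\ge\delta/2$, the factor is at most $e^{-2x^{3/2}d}\le e^{-\delta^{3/2}d/2}$. The inequality extends to vector-valued $\varphi$: apply it to the inner product of $\varphi$ with a standard Gaussian vector, raise to the power $4/3$, and average.

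By duality, the $L_4$ distance from $T_\rho G$ to the functions of degree at most $d$ is $\sup\mathbb E\langle G,T_\rho\varphi\rangle$. The supremum is over $\varphi$ orthogonal to those functions with $\|\varphi\|_{4/3}\le1$. Hölder's inequality finishes the proof. ∎

For $S\subseteq[n]$, let $\partial_S$ be the mixed partial derivative of the multilinear extension. For $0<a<1$ and $\rho=\sqrt{1-a}$, define
$$A^a_S=a^{|S|/2}\,T_\rho\,\partial_S.$$
Let $X$ have independent $\pm1$ coordinates with mean $\rho x$. Then
$$Q(X)=\sum_S(T_\rho\partial_SQ)(x)\prod_{l\in S}(X_l-\rho x_l).$$
The products are orthogonal and have second moments $a^{|S|}$. Hence, pointwise,
$$\sum_S|A^a_SQ|^2=T_\rho|Q|^2.\tag{5}$$

**Lemma A.2.** *Let $0<a\le a'<1$, $\rho=\sqrt{1-a}$ and $\rho'=\sqrt{1-a'}$. Let $0<\delta\le\frac12$, $h>0$ and $h'=(1+4\delta)ha'/a$. Then, pointwise,*
$$\sum_{|S|\le h,\ |S'|>h'}|A^{a'}_{S'}A^a_SQ|^2\le e^{-h\delta^2}\,T_{\rho\rho'}|Q|^2.$$

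*Proof.* We have $\partial_{S'}T_\rho=\rho^{|S'|}T_\rho\partial_{S'}$. So a summand vanishes unless $S$ and $S'$ are disjoint, in which case it equals
$$a^{|S|}(\rho^2a')^{|S'|}\,|T_{\rho\rho'}\partial_{S\cup S'}Q|^2.$$
Put $\lambda=1-\delta$ and $\lambda'=1+\delta a/a'$. The indicator of the summation range is at most $\lambda^{|S|-h}(\lambda')^{|S'|-h'}$. Grouping terms by $J=S\cup S'$ bounds the sum by
$$\lambda^{-h}(\lambda')^{-h'}\sum_J(\lambda a+\lambda'\rho^2a')^{|J|}\,|T_{\rho\rho'}\partial_JQ|^2.$$
Since $\lambda a+\lambda'\rho^2a'\le a+\rho^2a'=1-(\rho\rho')^2$, identity (5) bounds the last sum by $T_{\rho\rho'}|Q|^2$.

Finally, $-\ln\lambda\le\delta(1+\delta)$ and $\ln\lambda'\ge(\delta a/a')(1-\delta/2)$. The logarithm of the prefactor is therefore at most
$$h\delta\big[1+\delta-(1+4\delta)(1-\delta/2)\big]\le-h\delta^2.\qquad∎$$

The proof of the theorem repeatedly expands a square by (5), discards the terms with large $|S|$, and renormalizes. Each round squares the discarded fraction, up to a factor of four.

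**Step 1: Reduction and parameters.** Assume $\|f\|_4=1$. Clipping $f$ to $[\eta/4,4/\eta]$ changes it by at most $\eta/2$ in $L_2$. Let $L=2^I$ be the least power of two with $e^{-L}\le\eta^2/16$, so that $L\le C\ln(1/\eta)$. After multiplying by $\eta/4$, it suffices to prove the following claim.

*If $e^{-L}\le f\le1$ and $d\ge C\varepsilon^{-3/2}L$, then for some $\rho\ge1-\varepsilon$ the function $T_\rho f$ is within $e^{-L}$ of $\mathcal S_d$ in $L_2$.*

For $0\le i\le I$ set
$$a_i=\tfrac\varepsilon8\,2^{(i-I)/2},\quad\rho_i=\sqrt{1-a_i},\quad\delta_i=\tfrac12\,2^{(i-I)/4},\quad\theta_i=\tfrac14e^{-2^i},$$
$$h_i=\frac{200La_i}{\varepsilon}\prod_{j<i}(1+4\delta_j).$$
The sum of the $\delta_j$ is bounded, and $h_i\delta_i^2\ge6\cdot2^i$. Consequently
$$h_I\le CL,\qquad e^{-h_i\delta_i^2}\le\theta_i^2,\qquad\theta_{i+1}=4\theta_i^2.\tag{6}$$

Put $F_0=T_{1-\varepsilon/2}f$ and $F_{i+1}=T_{\rho_i}F_i$. Since $\sum_ia_i\le\varepsilon/2$, we have $F_{I+1}=T_\rho f$ with $\rho\ge1-\varepsilon$. Define
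$$\tau_i(Q)=\Big(\sum_{|S|>h_i}|A_S^{a_i}Q|^2\Big)^{1/2}.$$
At each point of the cube this is a seminorm in $Q$, and $\tau_i(Q)^2\le T_{\rho_i}|Q|^2$ by (5). We construct $Q_0,\dots,Q_I$ such that, pointwise,
$$|Q_i|^2=F_i,\qquad\tau_i(Q_i)^2\le\theta_iF_{i+1}.\tag{7}$$

**Step 2: Initialization.** Take $Q_0=\sqrt{F_0}$ and fix $x$. Let $\nu_0$ be the law of $x$ after independent flips of probability $\pi=\varepsilon/4$. Let $\nu$ have density $f/F_0(x)$ with respect to $\nu_0$. This density is at most $e^L$, so $\mathrm{KL}(\nu\|\nu_0)\le L$.

Let $\pi_l$ be the probability under $\nu$ that coordinate $l$ is flipped. Since $\nu_0$ is a product measure, the Bernoulli divergences satisfy $\sum_l\mathrm{KL}(\pi_l\|\pi)\le L$. If $x^l$ denotes $x$ with coordinate $l$ flipped, then
$$\frac{F_0(x^l)}{F_0(x)}=\pi_l\frac{1-\pi}{\pi}+(1-\pi_l)\frac{\pi}{1-\pi}.$$
The right side equals $1$ at $\pi_l=\pi$. The triangle inequality in the plane, followed by the bound of squared Hellinger distance by KL divergence, gives
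$$\Big(\sqrt{\tfrac{F_0(x^l)}{F_0(x)}}-1\Big)^2\le\frac{(\sqrt{\pi_l}-\sqrt\pi)^2+(\sqrt{1-\pi_l}-\sqrt{1-\pi})^2}{\pi}\le\frac{\mathrm{KL}(\pi_l\|\pi)}\pi.$$
As $|\partial_lQ_0(x)|=\frac12|Q_0(x^l)-Q_0(x)|$, we obtain $\sum_l|\partial_lQ_0|^2\le LF_0/\varepsilon$. Applying (5) to each $\partial_lQ_0$ yields
$$\tau_0(Q_0)^2\le\frac1{h_0}\sum_S|S|\,|A_S^{a_0}Q_0|^2=\frac{a_0}{h_0}\,T_{\rho_0}\sum_l|\partial_lQ_0|^2\le\frac{F_1}{200}.$$
This proves (7) for $i=0$.

**Step 3: Iteration.** Given $Q_i$, let $P_i=(A_S^{a_i}Q_i)_{|S|\le h_i}$. By (5) and (7),
$$(1-\theta_i)F_{i+1}\le|P_i|^2\le F_{i+1}.\tag{8}$$
For $i<I$ put $Q_{i+1}=\sqrt{F_{i+1}}\,P_i/|P_i|$. Then $|Q_{i+1}-P_i|\le\theta_i\sqrt{F_{i+1}}$, and so
$$\tau_{i+1}(Q_{i+1}-P_i)\le\theta_i\sqrt{F_{i+2}}.$$
Lemma A.2 and (6) give $\tau_{i+1}(P_i)\le\theta_i\sqrt{F_{i+2}}$. Adding the two estimates and squaring,
$$\tau_{i+1}(Q_{i+1})^2\le4\theta_i^2F_{i+2}=\theta_{i+1}F_{i+2}.$$
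This proves (7) for all $i$.

**Step 4: Degree reduction.** Let $r=\sqrt{\rho_I}\le1-\varepsilon/32$. Since $a_I=(1+\rho_I)(1-r^2)$,
$$A_S^{a_I}=(1+\rho_I)^{|S|/2}\,T_r\,A_S^{1-r^2}.$$
Hence $P_I=T_rG$, where $|G|^2\le2^{h_I}T_r|Q_I|^2\le2^{CL}$ by (5) and (6). For $d\ge C\varepsilon^{-3/2}L$, Lemma A.1 gives $P'$ of degree at most $d$ with $\|P_I-P'\|_4\le e^{-L}/4$. Using (8) and $|P_I|\le1$,
$$\big\|F_{I+1}-|P'|^2\big\|_2\le\theta_I+\|P_I-P'\|_4\,\|P_I+P'\|_4\le e^{-L}.$$
Since $|P'|^2\in\mathcal S_d$, the claim follows. ∎

### A.3 An approximation lemma for the norm constraint

A *pencil* is a function
$$\Phi(\sigma,v)=\alpha(\sigma)|v|^2-2y(\sigma)^\top v+\beta(\sigma),\qquad v\in\mathcal G,$$
with norm $\|\Phi\|_*=\|\alpha\|_2+2\|y\|_2+\|\beta\|_2$. It is *positive* if it is nonnegative everywhere. Equivalently, $\alpha,\beta\ge0$ and $|y|^2\le\alpha\beta$.

Let $\mathcal Q_d$ consist of the sums of pencils $|q(\sigma)v-r(\sigma)|^2$, with $q$ scalar and $q,r$ of degree at most $d$. This cone contains $\mathcal S_d$ and is preserved by $T_\rho$ acting on $\sigma$.

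**Lemma A.3.** *Let $\Phi$ be positive with $\|\alpha\|_4,\|\beta\|_4\le1$. If $0<\varepsilon\le\frac12$ and $d\ge C\varepsilon^{-3/2}\ln^{5/2}(1/\varepsilon)$, there is $\tilde\Phi\in\mathcal Q_d$ with $\|T_{1-\varepsilon}\Phi-\tilde\Phi\|_*\le C\varepsilon$.*

*Proof.* Setting $\Phi$ to zero where $\max(\alpha,\beta)>1/\varepsilon$ costs at most $C\varepsilon$. After rescaling, it suffices to reach error $C\varepsilon^2$ when $\alpha,\beta\le1$.

Put $J=\lceil\log_2\varepsilon^{-2}\rceil$, $\rho=1-\varepsilon/(2J)$ and $\Phi_0=\Phi$. Suppose $\Phi_i$ is positive with $\alpha_i\le4^{-i}$ and $\beta_i\le1$. Let $q_i=\sqrt{\alpha_i}$ and $r_i=y_i/q_i$, with $r_i=0$ where $q_i=0$. Then $\Phi_i\ge|q_iv-r_i|^2$ and $q_i,|r_i|\le1$. By Jensen's inequality,
$$\Phi_{i+1}=T_\rho\Phi_i-|(T_\rho q_i)v-T_\rho r_i|^2$$
is positive, and $\beta_{i+1}\le1$. The coefficient $\alpha_{i+1}$ is the variance of a variable with values in $[0,2^{-i}]$, so $\alpha_{i+1}\le4^{-i-1}$. After $J$ steps,
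$$T_\rho^J\Phi=\sum_{i<J}T_\rho^{J-1-i}\,|(T_\rho q_i)v-T_\rho r_i|^2+\Phi_J.$$

Lemma A.1 approximates each $T_\rho q_i$ and $T_\rho r_i$ within $\varepsilon^2/J$ in $L_4$, at degree $C(J/\varepsilon)^{3/2}\ln(J/\varepsilon^2)\le d$. By Hölder's inequality, the sum over $i$ is then within $C\varepsilon^2$ of $\mathcal Q_d$. Also $\|\Phi_J-\beta_J\|_*\le3\cdot2^{-J}\le3\varepsilon^2$.

Now apply $T_{1-\varepsilon/2}$, and approximate $T_{1-\varepsilon/2}\beta_J$ by Theorem 3.5 with $\eta=\varepsilon^2$. The total noise parameter satisfies $\rho^J(1-\varepsilon/2)\ge1-\varepsilon$, which completes the proof. ∎

### A.4 Proof of Theorem 3.3

**Normalization.** Increasing $\Lambda$ and $\Delta$ by $t>0$ adds a positive constant to each $g_j$. Every certificate for the enlarged problem is therefore a certificate for the original one. By compactness, the enlarged $H$ converges to $H$ as $t\downarrow0$. We may thus assume Slater's condition: some $w$ has $g_j(w)>0$ for all $j$.

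Then $\mathcal W$ has interior, so $\mathbb EH>0$. Scale $Z$ so that $\mathbb EH=1$. Kahane's inequality gives $\|H\|_4\le C$.

Every affine $\ell$ that is nonnegative on $\mathcal W$ belongs to $\mathcal M_0$. Indeed, Lagrange duality gives $\gamma_j\ge0$ with $\ell-\sum_j\gamma_jg_j\ge0$ on $\mathcal G$, and a nonnegative quadratic is a sum of squares of affine functions.

Let $\bar w$ be the point of least norm in $\mathcal W$. Put
$$\Lambda_0^2=\Lambda^2-|\bar w|^2>0,\qquad v=(w-\bar w)/\Lambda_0,\qquad\psi_0=g_0/\Lambda_0^2.$$
Then
$$1=\psi_0+|v|^2+2\bar w^\top(w-\bar w)/\Lambda_0^2,$$
and the last term is affine and nonnegative on $\mathcal W$. Let $\psi_1,\dots,\psi_{2m}$ be the functions $\Delta\pm(u_j^\top w-1)$, each divided by its maximum on $\mathcal W$. It follows that
$$\psi\in\mathcal M_0\ \text{ and }\ 1-\psi\in\mathcal M_0\qquad\text{for }\psi\in\{\psi_0,\dots,\psi_{2m},|v|^2,1\}.\tag{9}$$

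**The exact certificate.** For each $\sigma$, Lagrange duality for the constraints $\psi_j\ge0$ gives
$$H(\sigma)-\sigma^\top Zw=\sum_{j=0}^{2m}c_j(\sigma)\psi_j(w)+\Phi(\sigma,v),\tag{10}$$
where $c_j\ge0$ and $\Phi$ is a positive pencil with $\alpha=c_0$. On $\mathcal W$, every term on the right is nonnegative and the left side is at most $2H$. Evaluating at a point of $\mathcal W$ where $\psi_j=1$, and at $\bar w$, gives
$$c_j,\ \alpha,\ \beta,\ |y|\le2H.\tag{11}$$

**Absorbing errors.** Let $e\ne0$ have degree at most $k$. Put $t=\|e\|_2$ and $\bar e=(t^2+|e|^2)/(2t)$, so that $\bar e\in\mathcal S_k$ and $\mathbb E\bar e=t$. For scalar $e$ and $\psi$ as in (9),
$$\bar e+e\psi=\frac{(t+e)^2}{2t}\,\psi+\bar e\,(1-\psi)\in\mathcal M_k.\tag{12}$$
For vector-valued $e$,
$$\bar e-e^\top v=\frac{|e-tv|^2}{2t}+\frac t2(1-|v|^2)\in\mathcal M_k.\tag{13}$$
Both memberships use $\mathcal S_k\cdot\mathcal M_0\subseteq\mathcal M_k$.

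**Lemma A.4.** *Let $k\ge1$, $d=\lfloor k/2\rfloor$ and $0<\rho<1$. Suppose $\tilde c_j\in\mathcal S_d$ and $\tilde\Phi\in\mathcal Q_d$ satisfy*
$$\sum_j\|T_\rho c_j-\tilde c_j\|_2+\|T_\rho\Phi-\tilde\Phi\|_*\le\zeta.$$
*Then $B_k\le\rho^{-1}(1+2\zeta)\hat{\mathcal R}$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto degree at most $k$. Applying $\Pi T_\rho$ to (10) gives
$$\Pi T_\rho H-\rho\,\sigma^\top Zw=\Big(\sum_j\tilde c_j\psi_j+\tilde\Phi\Big)+\sum_je_j\psi_j+\Psi,\tag{14}$$
where $e_j=\Pi(T_\rho c_j-\tilde c_j)$ and $\Psi=\Pi(T_\rho\Phi-\tilde\Phi)$. The term in parentheses lies in $\mathcal M_k$. The errors have degree at most $k$ and total norm at most $\zeta$.

By (12) and (13), there is $s\in\mathcal S_k$ with $\mathbb Es\le\zeta$ and $\Pi T_\rho H+s-\rho\,\sigma^\top Zw\in\mathcal M_k$. The function $\Pi T_\rho H$ is even and has mean one. Hence
$$p(\sigma)=\rho^{-1}\big(\Pi T_\rho H(\sigma)+s(\sigma)+s(-\sigma)\big)$$
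is feasible in (3) for both signs, and $\mathbb Ep\le(1+2\zeta)/\rho$. ∎

**Part (a)(i).** Take $\rho=1-\varepsilon$. Apply Theorem 3.5 with $\eta=\varepsilon/m$ to each $c_j$, and apply Lemma A.3 to a constant multiple of $\Phi$. By (4), degree $\lfloor k/2\rfloor$ suffices. By (11), the total error is $\zeta\le C\varepsilon$. Lemma A.4 gives $B_k\le(1+C\varepsilon)\hat{\mathcal R}$. Replacing $\varepsilon$ by $\varepsilon/C$ only changes the constant in (4).

**Part (a)(ii).** The upper estimate follows from (i) and Proposition 3.2. For the lower estimate, keep $\rho=1-\varepsilon$. Since $H$ is even, we may assume that $\mu$ is invariant under $\sigma\mapsto-\sigma$. A function of degree at most $k$ has the same $L_2$ norm under $\mu$ as under the uniform distribution.

On $\mathcal W$ we have $0\le\psi_j\le1$ and $|v|\le1$. So (14) gives $\rho\,\sigma^\top Zw\le\Pi T_\rho H+\mathcal E$ on $\mathcal W$, for a function $\mathcal E(\sigma)\ge0$ with $\|\mathcal E\|_{L_2(\mu)}\le\zeta$. Using this at $\sigma$ and at $-\sigma$ yields
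$$\|H\|_{L_2(\mu)}\le\rho^{-1}(\|H\|_2+2\zeta)\le C.\tag{15}$$

For $x\in\{\pm1\}^n$, let $w(x)\in\mathcal W$ maximize $x^\top Zw$, and let $v(x)$ be the corresponding value of $v$. From each antipodal pair choose one point with $x^\top Zw(x)=H(x)$, and let $\chi$ be the indicator of the chosen points. Then
$$\chi(x)+\chi(-x)=1,\qquad\mathbb E\big[\chi(x)\,x^\top Zw(x)\big]=\tfrac12.$$
Define
$$f_j(x)=\chi(x)\psi_j(w(x)),\qquad(\alpha',y',\beta')(x)=\chi(x)\big(1,v(x),|v(x)|^2\big).$$
The $f_j$ take values in $[0,1]$, and $(\alpha',y',\beta')$ is a positive pencil with coefficients bounded by one.

Substitute $w(x)$ in (10), multiply by $\chi(x)$, apply $\mathcal T=\Pi T_\rho$ in the variable $x$, and then set $x=\sigma$. This gives
$$H\,\mathcal T\chi-\sigma^\top Z\,\mathcal T(\chi w)=\sum_jc_j\,\mathcal Tf_j+\alpha\,\mathcal T\beta'-2y^\top\mathcal Ty'+\beta\,\mathcal T\alpha'.\tag{16}$$

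By Theorem 3.5 and Lemma A.3, we can replace the $\mathcal Tf_j$ by nonnegative functions, and $\mathcal T(\alpha',y',\beta')$ by a positive pencil $(\tilde\alpha,\tilde y,\tilde\beta)$. As in Lemma A.4, the errors have degree at most $k$ and total norm at most $C\varepsilon$. Any two positive pencils satisfy $\alpha\tilde\beta-2y^\top\tilde y+\beta\tilde\alpha\ge0$, by the Cauchy–Schwarz and AM–GM inequalities. So by (11), the right side of (16) is at least $-2H\mathcal E'$, where $\|\mathcal E'\|_{L_2(\mu)}\le C\varepsilon$. By (15), its $\mu$-mean is at least $-C\varepsilon$.

On the left, $\mathcal T\chi(\sigma)+\mathcal T\chi(-\sigma)=1$, so the first term has $\mu$-mean $\frac12\mathbb E_\mu H$. The function $\sigma^\top Z\,\mathcal T(\chi w)$ has degree at most $k+1\le2k$. Its $\mu$-mean is therefore its uniform mean, which equals $\rho/2$ because $\mathcal T$ is self-adjoint. Hence $\mathbb E_\mu H\ge1-C\varepsilon$, and we rescale $\varepsilon$.

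**Part (b), the factor $k\,m^{1/(2k)}$.** Let $b_j=\mathbb Ec_j$, and discard the indices with $b_j=0$. Let $\ell_j$ and $\Phi^{(1)}$ be the homogeneous degree-one parts of $c_j$ and $\Phi$. The parts of degree zero and one of (10) give
$$1-\sum_jb_j\psi_j=\mathbb E\Phi\in\mathcal M_0,\qquad-\sigma^\top Zw=\sum_j\ell_j\psi_j+\Phi^{(1)}.\tag{17}$$
With $q=4k/(4k-1)$, the Hölder and Khintchine inequalities give
$$\|\ell_j\|_2^2=\mathbb E[c_j\ell_j]\le\sqrt{4k}\,\|c_j\|_q\|\ell_j\|_2,\qquad\|c_j\|_q\le b_j^{1-1/(2k)}\|c_j\|_2^{1/(2k)}.$$
By (11) and a second use of Khintchine's inequality, $\mathbb E\ell_j^{2k}\le(C_1k)^{2k}b_j^{2k-1}$ for an absolute constant $C_1$.

Put $M=C_1k(2m+1)^{1/(2k)}$ and $s_j=\ell_j^{2k}/(Mb_j)^{2k-1}\in\mathcal S_k$. Then $\sum_j\mathbb Es_j\le M$. For $r>0$, the univariate polynomial $t+r+t^{2k}/r^{2k-1}$ is nonnegative, and so is a sum of squares of polynomials of degree at most $k$. Therefore
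$$(\ell_j+Mb_j+s_j)\psi_j+s_j(1-\psi_j)\in\mathcal M_k.$$
Summing over $j$ and adding $M(1-\sum_jb_j\psi_j)$ gives
$$M+\sum_js_j+\sum_j\ell_j\psi_j\in\mathcal M_k.$$
Absorb $\Phi^{(1)}$ by (12) and (13), at cost $\|\Phi^{(1)}\|_*\le C$. By (17), we obtain $s\in\mathcal S_k$ with $s-\sigma^\top Zw\in\mathcal M_k$ and $\mathbb Es\le2M+C$. The choice $p=s(\sigma)+s(-\sigma)$ proves the bound.

**Part (b), the factor $m^{3/k}$.** Fix $j$. Theorem 3.5 gives a vector-valued $Q$ of degree at most $N=\lceil C\ln 2m\rceil$ with
$$\big\|T_{1/2}c_j-|Q|^2\big\|_2\le C/m.$$
In particular $\|Q\|_4\le C$. Put
$$r=\tfrac12m^{-2/k}(1+6eN/k)^{-1/2},\qquad P=(A_S^{1-r^2}Q)_S.$$
By (5), $|P|^2=T_r|Q|^2$, so $\|P\|_4\le C$. In terms of the multilinear coefficients $\hat Q(J)$, the degree-$i$ part of $P$ satisfies
$$\|P^{(i)}\|_2^2=\sum_{|J|\ge i}|\hat Q(J)|^2\binom{|J|}{i}r^{2i}(1-r^2)^{|J|-i}\le C\Big(\frac{eNr^2}{i}\Big)^i.$$
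For $i>d=\lfloor k/2\rfloor$ we have $i\ge k/2$, so hypercontractivity gives $\|P^{(i)}\|_4\le C(m^{-2/k}/2)^i$. These norms sum to at most $C/m$. Thus $\tilde c_j=|\sum_{i\le d}P^{(i)}|^2\in\mathcal S_d$ is within $C/m$ of $T_{r/2}c_j$ in $L_2$.

Apply Lemma A.4 with $\rho=r/2$, $\tilde\Phi=0$ and $\zeta=C$. It gives
$$B_k/\hat{\mathcal R}\le Cm^{2/k}\big(1+k^{-1}\ln 2m\big)^{1/2}\le Cm^{3/k}.\qquad∎$$

### A.5 Proof of Theorem 3.4

If $m^{1/k}$ is below a fixed constant, take $c$ small, $\mu$ uniform, and any instance with $\hat{\mathcal R}>0$. So assume $m^{1/k}$ is large. In particular $m\ge6$.

Let $\mu$ be $2k$-wise independent with support $x^1,\dots,x^N$, where $N\le m/2$. Take an orthonormal basis $e_0,\dots,e_N$, set $\Lambda=\sqrt2$, and put $z_i=\sum_{l=1}^Nx_i^le_l$. Use the $N+3$ universum vectors
$$(1\pm\Delta)e_0,\qquad(1-\Delta)e_0+2\Delta e_l\quad(1\le l\le N),\qquad(1-\Delta)e_0+2\Delta\sum_{l=1}^Ne_l,$$
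repeating some of them to reach $m$.

The first two vectors force $w_0=1$. The others then impose exactly $w_l\ge0$ and $\sum_{l\ge1}w_l\le1$, and the norm constraint is redundant. Hence $H(\sigma)=\max_l|\sigma^\top x^l|$. This gives $\mathbb E_\mu H=n$, while the maximal inequality for Rademacher sums gives $\mathbb EH\le\sqrt{2n\ln 2N}$. Therefore
$$\hat{\mathcal R}^\mu/\hat{\mathcal R}\ge\sqrt{n/(2\ln 2m)}.\tag{18}$$

**First bound.** For $n=2^s-1$, the dual BCH construction gives a $2k$-wise independent distribution with $N\le2^{sk}$ (Alon et al., 1986). Taking $s=\lfloor k^{-1}\log_2(m/2)\rfloor$ gives $n\ge m^{1/k}/8$. The right side of (18) is then at least $c\,m^{1/(2k)}/\sqrt{\ln 2m}$.

**Second bound.** For $n\ge2k$, Carathéodory's theorem applied to the moments gives a $2k$-wise independent distribution with
$$N\le\sum_{i\le2k}\binom ni\le\Big(\frac{en}{2k}\Big)^{2k}.$$
Take $n=\lfloor(2k/e)(m/2)^{1/(2k)}\rfloor$ and write $t=k^{-1}\ln 2m$. The right side of (18) is at least $c\,e^{t/4}/\sqrt t\ge c\,m^{1/(5k)}$.

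The better of the two instances, together with Proposition 3.2, proves the theorem. ∎

## Appendix B. Future Research

**Dependence on the accuracy.** The dependence on $m$ in (4) is optimal, but we do not know the optimal power of $\varepsilon$. The exponent $3/2$ enters only through Lemma A.1. Replacing it by one in that lemma would require heat smoothing in $L_{4/3}$, to which a counterexample has been announced (arXiv:2612.36345).

**Learned features and computation.** Like (2), our results concern a fixed feature map. They do not bound the complexity of a class in which $\phi$ is also trained. The deterministic methods of Section 3.3 have quasi-polynomial size. Theorem 3.4 does not exclude a polynomial-time method that uses more about the signs than their low-order moments.
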